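# Wide Deep Networks Learn Constants, Then Quadratics, Then Everything Under Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurring question in Bayesian deep learning is whether depth removes the need for weight correlations in a variational posterior. We answer it for wide networks by determining what the optimal Gaussian variational posterior learns when the width $n$ and the sample size $N$ grow together, with $1\ll N\ll n$. We consider regression on normalized inputs with ReLU and similar activations. With four or more hidden layers and an unrestricted covariance, there are three phases. The predictive mean converges to the best constant when $N\ll n^{1/2}$, and to the best quadratic polynomial when $n^{1/2}\ll N\ll n^{2/3}$. It fits arbitrary target functions when $N\gg n^{2/3}$. These exponents do not change with further depth. Mean-field inference has the same two thresholds, but its quadratic has no cross terms. We also classify all smaller depths, and find that correlations between layers change the phase diagram exactly when there are at most three hidden layers.

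## 1 Introduction

Variational inference replaces the intractable posterior of a Bayesian neural network by the closest member of a simple family, usually a family of Gaussians. The covariance may be diagonal [1, 2], structured within each layer [3], or unrestricted [4]. Richer covariances are expensive, so it matters what they buy. Farquhar et al. [5] proposed that they buy little once the network is deep. The supporting theory shows that good mean-field distributions *exist* [5, 6], but the variational objective need not select them. Indeed, for odd activations and a fixed dataset, the optimal mean-field predictions revert to the prior as the width grows [7]. That result does not say how much data is needed before learning begins, what is learned first, or how the answers depend on depth and covariance.

We settle these three questions for wide networks with rectifier activations. With $N$ observations, the optimal variational distribution has divergence $O(N)$ from the prior. A typical neuron therefore moves by only $\sqrt{N/n}$, and the predictive mean can be expanded in this quantity. In a deep network, the leading input-dependent term passes through a single scalar per layer, the norm of the activations. To first order, that norm is a quadratic polynomial of the input.

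The contributions are as follows.

- **A quadratic barrier:** With at least four hidden layers, every Gaussian with divergence $D\le n$ from the prior has a predictive mean within $O((1+D)^{3/2}/n)$ of a quadratic polynomial. This holds for every Lipschitz activation (Theorem 2.1).
- **Matching constructions at every depth:** Divergence $O(n^{1/2})$ suffices for quadratics, and $O(n^{2/3})$ for a dense set of continuous functions (Theorem 2.2).
- **The phase diagram:** We identify the limiting predictions of mean-field, layerwise and full-covariance inference at each depth (Theorem 2.3).
- **A critical depth:** Correlations between layers change the phase diagram with one, two or three hidden layers, and do not with four or more (Corollary 1).

### 1.1 Related work

Coker et al. [7] is the closest work. For mean-field distributions and odd activations, they bound the deviation of the predictive mean from the prior mean by $O(D^{(L+1)/2}/\sqrt n)$ when $D\ge1$, where $L$ is the number of hidden layers. This proves collapse when $N^{L+1}\ll n$. They also show that ReLU networks need not revert to the prior, without identifying their limit. On normalized inputs, we prove collapse to a constant under the depth-independent condition $N^2\ll n$, for every Lipschitz activation and, when $L\ge2$, every covariance. For rectifiers we show that this condition is sharp, and we describe the phases beyond it. Like them, we bound the divergence of the optimum by comparing objective values.

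Farquhar et al. [5] and Foong et al. [6] prove universality results for mean-field distributions with two or more hidden layers. These results impose no constraint on the divergence from the prior, which is what determines our thresholds.

Zhang and Randrianarisoa [8] study how tempering changes the limiting moments of mean-field linear networks on a fixed dataset. Huix et al. [9] study the balance between the two terms of the objective for one hidden layer, under a different output scaling. Kurle et al. [10] relate collapse to invariances of the likelihood.

Hron et al. [11, 12] show that, for fixed data, the exact posterior converges to a Gaussian process posterior. They also show that it becomes nearly standard Gaussian after a *nonlinear* reparameterization of the readout. Our results concern Gaussians in the original weights.

Lee et al. [13] bound the sensitivity of hidden activations to the parameters through operator norms of the weight matrices. We use their estimate in Lemma 1 to compare a prior draw with a coupled variational draw. Clerico et al. [14] observe that controlling the divergence keeps a shallow stochastic network in the lazy regime. The recursion for activation norms is the length map of Poole et al. [15].

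## 2 Theoretical results

### 2.1 Notation and setup for the network and the variational problem

Fix $d\ge2$, $L\ge1$ and $\sigma_w,\sigma_b>0$. Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. We absorb the biases into the weights and define
$$
u^0=(\sigma_wx,\sigma_b),\qquad h_i^l=\langle w_i^l,u^{l-1}\rangle,\qquad u^l=\Big(\tfrac{\sigma_w}{\sqrt n}\phi(h^l_1),\dots,\tfrac{\sigma_w}{\sqrt n}\phi(h^l_n),\sigma_b\Big),\qquad f(x)=\langle a,u^L\rangle .
\tag{1}
$$
The matrix $W^l$ has rows $w^l_1,\dots,w^l_n$. The prior $q_0$ on $\theta=(W^1,\dots,W^L,a)$ is standard Gaussian.

The activation $\phi$ is always Lipschitz and nonconstant. We call it a **rectifier** if
$$\phi(t)=\chi t+\psi(|t|),$$
where $\chi>0$ and $\psi$ is nonnegative, nondecreasing and nonconstant. ReLU, leaky ReLU, softplus, GELU and SiLU are rectifiers.

We compare three families of nondegenerate Gaussians, each with arbitrary mean:

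- **MF** (mean-field): the covariance is diagonal.
- **LW** (layerwise): $W^1,\dots,W^L,a$ are independent, each with arbitrary covariance.
- **FC** (full covariance): there is no restriction.

The data $(x_j,y_j)$ are i.i.d., $\mathbb Ey^2<\infty$, and the law of $x$ has full support on $\mathbb S$. For a Gaussian likelihood with fixed variance $\sigma^2$, the negative evidence lower bound is, up to a constant,
$$
\mathcal L(q)=\frac1{2\sigma^2}\sum_{j=1}^N\mathbb E_q\big(f(x_j)-y_j\big)^2+\mathrm{KL}(q\|q_0).
\tag{2}
$$
The predictive mean is $F(x)=\mathbb E_qf(x)$. Given the hidden layers, $f(x)$ is Gaussian, and we write $\beta(x)$ and $s(x)^2$ for its conditional mean and variance.

With $\xi\sim\mathcal N(0,1)$, set $v_0=\sigma_w^2+\sigma_b^2$ and
$$
\mu_l=\sigma_w\mathbb E\phi(\sqrt{v_{l-1}}\,\xi),\qquad \tau_l=\sigma_w^2\operatorname{Var}\phi(\sqrt{v_{l-1}}\,\xi)>0,\qquad v_l=\tau_l+\mu_l^2+\sigma_b^2 .
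$$
Let $V=\tau_L+\mu_L^2$ for MF, and $V=\tau_L$ for LW and FC.

Finally, $\mathcal C$ is the space of continuous functions on $\mathbb S$, and $\operatorname{dist}$ is uniform distance. We write $\mathcal P_k$ for the polynomials of degree at most $k$. The space $\mathcal P_{\rm add}$ consists of the quadratics without cross terms: it is spanned by the constants, the coordinates and their squares.

### 2.2 A small divergence confines the predictive mean to polynomials

The first result involves neither the data nor the likelihood.

**Theorem 2.1.** There is $C=C(d,L,\sigma_w,\sigma_b,\phi)$ such that every Gaussian $q$ with $\mathrm{KL}(q\|q_0)\le D\le n$ satisfies the following.

(a) If $L\ge2$, or if $q\in\mathrm{LW}$, then
$$\operatorname{dist}(F,\mathcal P_0)\le C(1+D)/\sqrt n .$$
In the remaining case, the same bound holds for $\mathcal P_1$.

(b) If $L\ge4$, or if $L\ge2$ and $q\in\mathrm{LW}$, then
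$$\operatorname{dist}(F,\mathcal P_2)\le C(1+D)^{3/2}/n .$$
If $L\ge2$ and $q\in\mathrm{MF}$, the same bound holds for $\mathcal P_{\rm add}$.

The proof is in §B, and it explains the number four. A covariance between adjacent layers lets a signal skip one layer. Neurons in the second layer can therefore read the input directly, and the output can read layer $L-1$ directly. When $L\le3$, these shortcuts join the input to the output. When $L\ge4$ they do not meet, and the leading signal must travel through the norms $|u^l(x)|$.

### 2.3 Activation norms carry a signal through any depth

We say that a family **realizes** $g\in\mathcal C$ **at cost** $D_n$ if, for every $\delta>0$, it contains distributions $q_n$ with $\mathrm{KL}(q_n\|q_0)=O(D_n)$ and
$$
\sup_x\mathbb E_{q_n}\big(\beta(x)-g(x)\big)^2\to0,\qquad \limsup_{n}\,\sup_x\mathbb E_{q_n}s(x)^2\le V+\delta .
$$
The second condition is needed because (2) also penalizes predictive variance.

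**Theorem 2.2.** Let $\phi$ be a rectifier.

(a) At cost $1$, every family realizes $\mathcal P_0$. If $L=1$, FC realizes $\mathcal P_1$.

(b) At cost $n^{1/2}$, a dense subset of $\mathcal C$ is realized by every family if $L=1$, and by FC if $L\in\{2,3\}$.

(c) If $L\ge2$, then at cost $n^{1/2}$, MF realizes $\mathcal P_{\rm add}$, while LW and FC realize $\mathcal P_2$.

(d) If $L\ge2$, every family realizes a dense subset of $\mathcal C$ at cost $n^{2/3}$.

The constructions for (c) and (d), given in §C, leave layers $2,\dots,L$ at the prior. The first layer adds $g(x)/t$ to its squared norm. The middle layers transmit this change at no cost, and the readout amplifies it at cost $t^2$. Producing the change costs $n/t^2$ for a quadratic and $n/t$ for a general function. Optimizing over $t$ gives the two exponents.

### 2.4 The optimal variational posterior has up to three phases

We write $A\ll B$ when $A/B\to0$ as $n\to\infty$.

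**Table 1: The class $\mathcal H$ learned by variational inference.**

| Family | Hidden layers | $1\ll N\ll n^{1/2}$ | $n^{1/2}\ll N\ll n^{2/3}$ | $n^{2/3}\ll N\ll n$ |
|---|---|---|---|---|
| MF, LW | $L=1$ | $\mathcal P_0$ | $\mathcal C$ | $\mathcal C$ |
| MF | $L\ge2$ | $\mathcal P_0$ | $\mathcal P_{\rm add}$ | $\mathcal C$ |
| LW | $L\ge2$ | $\mathcal P_0$ | $\mathcal P_2$ | $\mathcal C$ |
| FC | $L=1$ | $\mathcal P_1$ | $\mathcal C$ | $\mathcal C$ |
| FC | $L=2,3$ | $\mathcal P_0$ | $\mathcal C$ | $\mathcal C$ |
| FC | $L\ge4$ | $\mathcal P_0$ | $\mathcal P_2$ | $\mathcal C$ |

Let $R(g)=\mathbb E(g(x)-y)^2$, and let $R_N$ be its empirical version. Let $g^*$ minimize $R$ over the $L^2$ closure of $\mathcal H$. When $\mathcal H=\mathcal C$, this is the regression function.

**Theorem 2.3.** Let $\phi$ be a rectifier, and fix an entry of Table 1. Let $q_n$ minimize (2) over the family, up to an additive error $o(N)$, and let $F_n$ be its predictive mean.

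(a) Almost surely, $\limsup_nR_N(F_n)\le R(g^*)$.

(b) If $\mathcal H\ne\mathcal C$, then almost surely $F_n\to g^*$ uniformly on $\mathbb S$.

(c) Suppose that $\mathcal H\ne\mathcal C$, or that $y$ is a function of $x$. Then, for a fresh test input $x$,
$$
\mathbb E_x\,d_{\rm TV}\Big(\operatorname{Law}_{q_n}f(x),\ \mathcal N\big(g^*(x),V\big)\Big)\to0
$$
in probability over the training set.

The proof (§D) combines Theorems 2.1 and 2.2 with a lower bound on the predictive variance. Comparing the rows of the table gives the following.

**Corollary 1.** If $L\ge4$, then LW and FC have the same limiting predictive law whenever Theorem 2.3(c) applies, and MF has the same two thresholds. For each $L\le3$, there are a regime and a noiseless target that FC learns and LW does not.

For the second claim, take a nonconstant affine target in the first regime when $L=1$. When $L=2,3$, take a continuous target outside $\mathcal P_2$ in the second regime.

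Thus, for $L\ge4$, full covariance gains two things over mean-field inference. It learns the cross terms in the middle phase, and it lowers $V$ by a constant factor, which is $1-1/\pi$ for ReLU.

### 2.5 Extensions to other families and temperatures

The LW constructions have Kronecker-factored covariances, so the LW rows also hold for the matrix-normal family.

If the divergence in (2) is multiplied by $\lambda_n>0$ and $N\to\infty$, the proofs of Theorem 2.3(a) and (b) apply with $N/\lambda_n$ in place of $N$ in the column headings. Cooling the objective therefore passes through the same phases.

## 3 An example

Let $x$ be uniform on $\mathbb S$ with $d\ge3$. Writing $x_{(k)}$ for its coordinates, let
$$y=x_{(1)}+x_{(1)}x_{(2)}+x_{(1)}x_{(2)}x_{(3)},\qquad N=\lfloor n^{0.6}\rfloor .$$
By sign symmetry, the second term is orthogonal to $\mathcal P_{\rm add}$ and the third to $\mathcal P_2$.

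With one hidden layer, every family learns all three terms. With three hidden layers, MF learns the first term, LW the first two, and FC all three. Adding a fourth hidden layer makes FC lose the cubic term.

## 4 Discussion

Depth does close most of the gap between simple and rich Gaussian families, as proposed in [5]. In wide networks, it does so by weakening the rich family. Moreover, the limiting predictive variance in Theorem 2.3(c) remains a fixed fraction of the prior variance, even after the target has been learned.

The results concern near-global optima of (2), with normalized inputs, a scalar output, and fixed dimension and depth. They do not describe the critical windows $N\asymp n^{1/2}$ and $N\asymp n^{2/3}$, or the range $N\gtrsim n$. For noisy labels and $\mathcal H=\mathcal C$, we bound only the training error. For odd activations Theorem 2.1 still holds, but we do not claim that it is sharp.

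## References

[1] G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. COLT, 1993.

[2] C. Blundell, J. Cornebise, K. Kavukcuoglu, and D. Wierstra. Weight uncertainty in neural networks. ICML, 2015.

[3] C. Louizos and M. Welling. Structured and efficient variational deep learning with matrix Gaussian posteriors. ICML, 2016.

[4] D. Barber and C. Bishop. Ensemble learning for multi-layer networks. NIPS, 1997.

[5] S. Farquhar, L. Smith, and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. NeurIPS, 2020.

[6] A. Foong, D. Burt, Y. Li, and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. NeurIPS, 2020.

[7] B. Coker, W. Bruinsma, D. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. AISTATS, 2022.

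[8] I. Zhang and T. Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.

[9] T. Huix, S. Majewski, A. Durmus, E. Moulines, and A. Korba. Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv preprint, 2022.

[10] R. Kurle, R. Herbrich, T. Januschowski, Y. Wang, and J. Gasthaus. On the detrimental effect of invariances in the likelihood for variational inference. NeurIPS, 2022.

[11] J. Hron, Y. Bahri, R. Novak, J. Pennington, and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv preprint, 2020.

[12] J. Hron, R. Novak, J. Pennington, and J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. ICML, 2022.

[13] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

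[14] E. Clerico, G. Deligiannidis, and A. Doucet. Wide stochastic networks: Gaussian limit and PAC-Bayesian training. arXiv:2106.09798, 2021.

[15] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS, 2016.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[18] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

[19] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

---

# Supplementary Material

## A Conventions and basic estimates

Fix a Gaussian $q$ with $\mathrm{KL}(q\|q_0)\le D\le n$, and put
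$$\varepsilon=\sqrt{(1+D)/n}\in[n^{-1/2},\sqrt2].$$
For a random scalar or vector, $X=O(t)$ means that $\|X\|_p:=(\mathbb E|X|^p)^{1/p}\le C_pt$ **for every finite $p$**. The constants may depend on $p,d,L,\sigma_w,\sigma_b,\phi$, but not on $n$, $q$, $x$ or a neuron index. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation.

Define
$$
e=n^{-1/2}(1,\dots,1,0),\qquad e_0=(0,\dots,0,1),\qquad \bar u^l=\mu_le+\sigma_be_0,\qquad \rho_l(x)=|u^l(x)|^2-v_l .
$$
Then $\rho_0=0$, and $v_l=\tau_l+|\bar u^l|^2$ for $l\ge1$.

**Standard facts.** We use Gaussian integration by parts and the following.

- **(F1)** For $z$ standard Gaussian and $G$ locally Lipschitz, $\|G(z)-\mathbb EG(z)\|_p\le C_p\|\nabla G(z)\|_p$ [16]. In particular, every Gaussian vector satisfies $M=O(\|M\|_2)$.
- **(F2)** Under the prior, $\|W^l\|_{\rm op}=O(\sqrt n)$ [17, Corollary 5.35].
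- **(F3)** An average of $K$ conditionally independent and conditionally centered variables, each $O(1)$, is $O(K^{-1/2})$. This is the Marcinkiewicz–Zygmund inequality.
- **(F4)** For symmetric $B$ with $I+B\succ0$, the divergence of $\mathcal N(m,(I+B)^2)$ from $\mathcal N(0,I)$ is at least $\frac12(|m|^2+\|B\|_F^2)$. This follows from $t^2-1-2\log t\ge(t-1)^2$.

**Smoothed activations.** For $s>0$, let
$$
\Phi(\beta,s)=\mathbb E\phi(\beta+s\xi),\qquad \dot\Phi(\beta,s)=\mathbb E\phi'(\beta+s\xi),\qquad \Psi(\beta,s)=\mathbb E\phi(\beta+s\xi)^2 .
$$
These functions are smooth, $\Phi$ is Lipschitz, and $\dot\Phi$ is bounded. Differentiating the Gaussian density bounds the $k$-th derivatives of $\dot\Phi$ by $C_ks^{-k}$. Also, $\partial_\beta\Phi=\dot\Phi$ and $\partial_s\Phi=s\,\partial_\beta\dot\Phi$. Hence each $G\in\{\Phi,\dot\Phi\}$ has bounded first and second derivatives on every half-plane $s\ge s_0>0$.

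For $s^\circ\ge s_0$, $s>0$ and $\Delta=(\beta-\beta^\circ,s-s^\circ)$, it follows that
$$
|G(\beta,s)-G(\beta^\circ,s^\circ)-\nabla G(\beta^\circ,s^\circ)\cdot\Delta|\le C_{s_0}\min(|\Delta|,|\Delta|^2),
\tag{S1}
$$
$$
|\dot\Phi(\beta,s)-\dot\Phi(\beta^\circ,s^\circ)|\le C|\Delta|/s^\circ .
\tag{S2}
$$
To see this, use Taylor's theorem when $|\Delta|\le s_0/2$ for (S1), and when $|\Delta|\le s^\circ/2$ for (S2). Otherwise use the Lipschitz property or boundedness.

Similarly, $\Psi$ has quadratic growth. So for fixed $v>0$ there are constants $c',c''$ such that, for all $\beta$ and all $s>0$,
$$
|\Psi(\beta,s)-\Psi(0,\sqrt v)-c'\beta-c''(s^2-v)|\le C\big(\beta^2+(s-\sqrt v)^2\big).
\tag{S3}
$$

**Conditioning on lower layers.** At one point we need an auxiliary standard normal variable $\zeta$. It is jointly Gaussian with $\theta$, and the law of $(\zeta,\theta)$ has divergence at most $D+1$ from the standard Gaussian. Unless it is mentioned, $\zeta$ is absent. Let $\mathcal F_l$ be generated by $\zeta,W^1,\dots,W^l$.

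Given $\mathcal F_{l-1}$, the row $w_i^l$ has law $\mathcal N(M_i,(I+B_i)^2)$. Here $M_i$ is affine in the conditioning variables, and $I+B_i\succ0$ is deterministic. Put $k_i^2=\mathbb E|M_i|^2+\|B_i\|_F^2$. Divergence from a product measure dominates the sum of the marginal divergences. The chain rule and (F4) therefore give
$$
\sum_ik_i^2\le2n\varepsilon^2,\qquad \sum_ik_i\le\sqrt2\,n\varepsilon .
\tag{S4}
$$
Given $\mathcal F_{l-1}$, the preactivation $h_i^l$ is $\mathcal N(\beta_i,s_i^2)$, where
$$\beta_i=\langle M_i,u^{l-1}\rangle,\qquad s_i=|(I+B_i)u^{l-1}| .$$

The theorems rest on four lemmas, which are proved in §E.

**Lemma 1 (Stability of the features).** For $1\le l\le L$:

(a) $\rho_l=O(\varepsilon)$.

(b) For every deterministic matrix $A$, $\;A(u^l-\bar u^l)=O(\varepsilon\|A\|_{\rm op}+n^{-1/2}\|A\|_F)$.

(c) If $M$ is jointly Gaussian with $\theta$, then
$$\langle M,u^l(x)\rangle=\langle M,\bar u^l\rangle+\lambda(x)+O(\varepsilon\|M\|_2),$$
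where $\lambda$ is deterministic and $|\lambda|\le C\|M\|_2$. The function $\lambda$ is affine if $l=1$, constant if $l\ge2$, and zero if $M$ is deterministic.

**Lemma 2 (Norms are quadratic to first order).** For $0\le l\le L$, there is a $\zeta$-measurable $Q_l\in\mathcal P_2$ such that
$$\mathbb E[\rho_l(x)\mid\zeta]=Q_l(x)+O(\varepsilon^2).$$
If $q\in\mathrm{MF}$ and $\zeta$ is absent, then $Q_l\in\mathcal P_{\rm add}$.

**Lemma 3 (Deep neurons respond only to the norm).** Suppose that $l\ge3$, or that $l\ge2$ and $q\in\mathrm{LW}$. Set
$$s_i^\circ=\big(\tau_{l-1}+|(I+B_i)\bar u^{l-1}|^2\big)^{1/2}.$$
There are random variables $\beta_i^\circ=O(k_i)$, not depending on $x$, such that
$$
(\beta_i-\beta_i^\circ,\ s_i-s_i^\circ)=\big(0,\ \rho_{l-1}/(2s_i^\circ)\big)+O(k_i\varepsilon+\varepsilon^2).
\tag{S5}
$$
Moreover, for $G\in\{\Phi,\dot\Phi\}$ and $c_G=\partial_sG(0,\sqrt{v_{l-1}})/(2\sqrt{v_{l-1}})$,
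$$
G(\beta_i,s_i)=G(\beta_i^\circ,s_i^\circ)+c_G\,\rho_{l-1}+O(k_i\varepsilon+\varepsilon^2).
\tag{S6}
$$

**Lemma 4 (Variance floor).** If $q$ belongs to a family with constant $V$, then $(V-s(x)^2)_+=O(\varepsilon)$.

## B Proof of Theorem 2.1

### B.1 Part (a)

Let $M=\mathbb E[a\mid\mathcal F_L]$. The chain rule and (F4) give $\|M\|_2^2\le2D$, and $M$ is deterministic when $q\in\mathrm{LW}$. Since $F(x)=\mathbb E\langle M,u^L(x)\rangle$, Lemma 1(c) proves the claim, with error $C\varepsilon\sqrt D\le C(1+D)/\sqrt n$. ∎

### B.2 Part (b)

The required error is $O(\sqrt n\,\varepsilon^3)$. Write $u=u^{L-1}(x)$, $\bar u=\bar u^{L-1}$ and $\rho=\rho_{L-1}(x)$. Under either hypothesis, Lemma 3 applies to layer $L$.

**Step 1: one neuron.** Condition on $\mathcal F_{L-1}$. For $i\le n$, let $K_i^2$ be twice the expected divergence of the conditional law of $(a_i,w_i^L)$ from the standard Gaussian. The $K_i$ satisfy (S4), by the same argument, and $k_i\le K_i$.

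Put $\alpha_i=\mathbb E[a_i\mid\mathcal F_{L-1}]$ and $c_i=\operatorname{Cov}(w_i^L,a_i\mid\mathcal F_{L-1})$. The vector $c_i$ is deterministic. By (F4),
$$
\alpha_i=O(K_i),\qquad |c_i|\le2K_i+K_i^2,\qquad \operatorname{Var}(a_i\mid\mathcal F_{L-1})\le(1+K_i)^2 .
$$
Gaussian integration by parts gives
$$
T_i:=\mathbb E[a_i\phi(h_i^L)\mid\mathcal F_{L-1}]=\alpha_i\Phi(\beta_i,s_i)+\langle c_i,u\rangle\dot\Phi(\beta_i,s_i).
$$
Let $T_i^\circ$ be the same expression with $(\beta_i^\circ,s_i^\circ,\bar u)$ in place of $(\beta_i,s_i,u)$. It does not depend on $x$. Abbreviating $G_i=G(\beta_i,s_i)$ and $G_i^\circ=G(\beta_i^\circ,s_i^\circ)$, we have
$$
T_i-T_i^\circ=\alpha_i(\Phi_i-\Phi_i^\circ)+\langle c_i,\bar u\rangle(\dot\Phi_i-\dot\Phi_i^\circ)+\langle c_i,u-\bar u\rangle\dot\Phi_i .
\tag{S7}
$$

*Suppose $K_i\ge1$.* The displacement in (S5) is then $O(K_i\varepsilon)$, so the first term of (S7) is $O(K_i^2\varepsilon)$. Cauchy–Schwarz for the conditional covariance gives
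$$|\langle c_i,\bar u\rangle|\le(1+K_i)\,|(I+B_i)\bar u|\le2K_is_i^\circ .$$
By (S2), the second term is therefore $O(K_i^2\varepsilon)$. So is the third, by Lemma 1(b). Hence $T_i-T_i^\circ=O(K_i^2\varepsilon)$.

*Suppose $K_i<1$.* Now $|c_i|\le3K_i$. Let $\nu=\dot\Phi(0,\sqrt{v_{L-1}})$. By (S2), $\dot\Phi_i=\nu+O(K_i+\varepsilon)$. Inserting this, (S6) and Lemma 1(b) into (S7) gives
$$
T_i-T_i^\circ=\big(c_\Phi\alpha_i+c_{\dot\Phi}\langle c_i,\bar u\rangle\big)\rho+\nu\langle c_i,u-\bar u\rangle+O(K_i^2\varepsilon+K_i\varepsilon^2).
$$

**Step 2: summing over neurons.** Define
$$
Z=\frac1{\sqrt n}\sum_{K_i<1}\big(c_\Phi\alpha_i+c_{\dot\Phi}\langle c_i,\bar u\rangle\big),\qquad b=\frac\nu{\sqrt n}\sum_{K_i<1}c_i .
$$
The variable $Z$ is affine in $\theta$, and $b$ is deterministic. Neither depends on $x$, and (S4) gives $\|Z\|_2+|b|\le C\sqrt n\,\varepsilon$.

The output bias contributes a constant to $F$, and the rest of $F$ equals $\sigma_wn^{-1/2}\sum_i\mathbb ET_i$. Using (S4) again,
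$$
F(x)=\text{const}+\sigma_w\mathbb E[Z\rho_{L-1}(x)]+\sigma_w\mathbb E\langle b,u^{L-1}(x)\rangle+O(\sqrt n\,\varepsilon^3).
\tag{S8}
$$
If $q\in\mathrm{LW}$, then $b=0$ and $Z$ is deterministic. Lemma 2 then proves both the LW and the MF statements. From now on, let $L\ge4$.

**Step 3: the term containing $b$.** Since $L-1\ge3$, Lemma 3 applies to layer $L-1$. With $k_i$ and $c_\Phi$ now referring to that layer, (S6) gives
$$
\mathbb E\langle b,u^{L-1}(x)\rangle=\text{const}+\sigma_wc_\Phi\langle b,e\rangle\,\mathbb E\rho_{L-2}(x)+O\Big(n^{-1/2}\sum_{i\le n}|b_i|(k_i\varepsilon+\varepsilon^2)\Big).
$$
By Cauchy–Schwarz and (S4), the error is $O(|b|\varepsilon^2)$. By Lemma 2, the middle term is within $O(|b|\varepsilon^2)$ of $\mathcal P_2$. Both errors are $O(\sqrt n\,\varepsilon^3)$.

**Step 4: the term containing $Z$.** Lemma 2 handles $(\mathbb EZ)\,\mathbb E\rho_{L-1}$. If $Z$ is not constant, write $Z-\mathbb EZ=\gamma Z_0$, where $Z_0$ is standard normal and $0<\gamma\le C\sqrt n\,\varepsilon$.

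Set $\zeta=(Z_0+\xi)/\sqrt2$, with $\xi$ independent of $\theta$. Given $\theta$, the law of $\zeta$ is $\mathcal N(Z_0/\sqrt2,1/2)$. Adjoining $\zeta$ therefore increases the divergence by $\frac12\log2<1$, so it is a valid auxiliary variable. By Lemma 2,
$$
\mathbb E[Z_0\rho_{L-1}(x)]=\sqrt2\,\mathbb E[\zeta\rho_{L-1}(x)]=\sqrt2\,\mathbb E[\zeta Q_{L-1}(x)]+O(\varepsilon^2).
$$
The main term belongs to $\mathcal P_2$. Multiplying by $\gamma$ and substituting into (S8) completes the proof. ∎

## C Proof of Theorem 2.2

In this section, constants may also depend on the target and on $\delta$.

For a rectifier, at every point $(0,s)$ with $s>0$,
$$
\partial_\beta\Phi=\chi,\qquad \partial_s\Phi=\mathbb E\big[|\xi|\psi'(s|\xi|)\big],\qquad \partial_\beta\Psi=2\chi\,\mathbb E\big[\xi^2\psi(s|\xi|)\big],\qquad \partial_s\Psi\ge2\chi^2s .
\tag{S9}
$$
All four derivatives are positive.

Neither $\phi$ nor $\phi^2$ is a polynomial. Indeed, their degrees would be at most one and two, respectively. The even part of $\phi$, or the odd part $2\chi t\psi(|t|)$ of $\phi^2$, would then force $\psi$ to be constant. Gaussian convolution is injective on functions of polynomial growth and maps the polynomials onto themselves. Hence $\Phi(\cdot,s)$ and $\Psi(\cdot,s)$ are not polynomials either.

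We use the theorem of Leshno et al. [18]: if $\omega$ is continuous and not a polynomial, its compositions with affine functions span a dense subspace of $\mathcal C$. As $b$ varies, $\langle b,u^0(x)\rangle$ ranges over all affine functions.

### C.1 The readout, and part (a)

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(e_0)$ for MF, and onto $\operatorname{span}(e,e_0)$ otherwise. For $\delta\in(0,1)$, take
$$a=M+\big(I-(1-\delta)\Pi\big)z,$$
where $z$ is standard Gaussian and independent of the hidden layers. The vector $M$ is deterministic for MF and LW. For FC it may be affine in the hidden weights.

The total divergence is that of the hidden layers plus $\frac12\mathbb E|M|^2+O(1)$. Whenever this is $o(n)$, Lemma 1 gives, uniformly in $x$,
$$
\mathbb Es(x)^2=\mathbb E|u^L|^2-(1-\delta^2)\,\mathbb E|\Pi u^L|^2\to V+\delta^2|\Pi\bar u^L|^2 .
$$
Since $\delta$ is arbitrary, it remains to make $\beta(x)=\langle M,u^L(x)\rangle$ converge to the target. Adding a fixed multiple of $e_0$ to $M$ adds any desired constant without changing the order of the cost. In particular, $\mathcal P_0$ is realized at cost $1$.

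Suppose that layer $l$ is standard Gaussian and independent of the layers below it. For a deterministic vector $b$, put
$$H^l(b)=\frac{(W^lb,\,0)}{\sigma_w\chi\sqrt n}.$$
Integration by parts, (S9) and (F3) give
$$
\mathbb E|H^l(b)|^2=\frac{|b|^2}{\sigma_w^2\chi^2},\qquad \langle H^l(b),u^l\rangle=\langle b,u^{l-1}\rangle+O(|b|/\sqrt n).
\tag{S10}
$$
For $L=1$, the choice $M=H^1(b)$ realizes every affine function at cost $1$. This proves (a).

### C.2 Part (b)

Fix vectors $b_1,\dots,b_J\in\mathbb R^{d+1}$ and reals $t_1,\dots,t_J$. Let $l=1$ if $L\le2$, and $l=2$ if $L=3$. In layer $l$, choose $J$ disjoint groups of $\lceil\sqrt n\rceil$ neurons. For neuron $i$ in group $j$, set
$$
w_i^1=z_i+b_j\quad\text{if }l=1,\qquad\qquad w_i^2=z_i+H^1(b_j)\quad\text{if }l=2 .
$$
The $z_i$ and all remaining hidden rows are independent standard Gaussians. The resulting law is Gaussian, and the chain rule bounds its divergence by $O(\sqrt n)$.

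In both cases, (S10) gives $h_i^l=\langle b_j,u^0\rangle+\langle z_i,u^{l-1}\rangle+O(n^{-1/2})$. Also $|u^{l-1}|=\sqrt{v_{l-1}}+O(n^{-1/2})$. Let the vector $A$ equal $t_j/\sigma_w$ on group $j$ and zero elsewhere. Then $|A|^2=O(\sqrt n)$, and (F3) gives
$$
\langle A,u^l(x)\rangle=\sum_jt_j\,\Phi\big(\langle b_j,u^0(x)\rangle,\sqrt{v_{l-1}}\big)+O(n^{-1/4}).
$$
These sums are dense in $\mathcal C$. For $L=1$, take $M=A$. For $L=2,3$, take $M=H^L(A)$ and apply (S10). This proves (b).

### C.3 Parts (c) and (d)

Let layers $2,\dots,L$ be standard Gaussian and independent of layer 1. Suppose that $\rho_1=O(1/t)$, where $1\ll t\ll\sqrt n$. For $l\ge2$, (F3) gives
$$
\rho_l=\sigma_w^2\big(\Psi(0,|u^{l-1}|)-\Psi(0,\sqrt{v_{l-1}})\big)+O(n^{-1/2}),
$$
$$
\langle e,u^L\rangle=\sigma_w\Phi(0,|u^{L-1}|)+O(n^{-1/2}).
$$
By induction, (S3) and (S1) yield
$$\langle e,u^L\rangle=\mu_L+\kappa\rho_1+O(t^{-2}+n^{-1/2}),$$
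where the constant $\kappa$ is positive by (S9). The deterministic choice $M=\frac t\kappa\big(e-\frac{\mu_L}{\sigma_b}e_0\big)$ costs $O(t^2)$ and gives
$$
\beta(x)=t\rho_1(x)+O(1/t+t/\sqrt n).
\tag{S11}
$$

**Quadratics.** Take $t=n^{1/4}$. Let the rows of $W^1$ be i.i.d. $\mathcal N(b/t,\,I+A/t)$, for a fixed vector $b$ and a fixed symmetric matrix $A$. For large $n$ this is well defined, and it costs $O(n/t^2)=O(\sqrt n)$. By (F3) and (S3),
$$
t\rho_1(x)=\sigma_w^2\big(c'\langle b,u^0\rangle+c''\langle u^0,Au^0\rangle\big)+O(n^{-1/4}),
$$
where $c',c''>0$ by (S9). The main term ranges over $\mathcal P_2$. For diagonal $A$, the hidden law is mean-field and the main term ranges over $\mathcal P_{\rm add}$. With (S11), this proves (c).

**General functions.** Take $t=n^{1/3}$, and fix vectors $b_j$ and weights $r_j\ge0$ for $j\le J$. Give $W^1$ identity covariance. For each $j$, give $\lfloor r_jt^2\rfloor$ rows the mean $b_j$, and leave the other rows centered. This law is mean-field and costs $O(n^{2/3})$.

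Write $g_b(x)=\sigma_w^2\Psi(\langle b,u^0(x)\rangle,\sqrt{v_0})$. Since $t^3=n$, (F3) gives
$$
t\rho_1(x)=\sum_jr_j\big(g_{b_j}(x)-g_0(x)\big)+O(n^{-1/6}),
$$
and $g_0$ is constant. By (S11), we realize every element of the convex cone generated by the $g_b$ and the constants of both signs.

It remains to show that this cone is dense. For $U\in\mathrm O(d)$, the function $g_b\circ U$ is again a generator, and its Haar average over $U$ is constant. For a neighborhood $E$ of the identity, with Haar measure $|E|$,
$$
-\frac1{|E|}\int_Eg_b\circ U\,dU=\text{const}+\frac1{|E|}\int_{E^c}g_b\circ U\,dU .
$$
The right side lies in the closed cone. As $E$ shrinks, the left side converges uniformly to $-g_b$. The closed cone therefore contains the span of the $g_b$, and so equals $\mathcal C$ by [18]. This proves (d). ∎

## D Proof of Theorem 2.3

Write $\operatorname{avg}$ for the average over the training inputs. For every Gaussian $q$,
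$$
\frac{2\sigma^2}N\mathcal L(q)=R_N(F)+\operatorname{avg}\operatorname{Var}_q\beta+\operatorname{avg}\mathbb E_qs^2+\frac{2\sigma^2}N\mathrm{KL}(q\|q_0).
\tag{S12}
$$

**Part (a).** In each entry of Table 1, Theorem 2.2 realizes a dense subset of $\mathcal H$ at cost $o(N)$. Choose a sequence of realizable functions whose risks tend to $R(g^*)$, and apply the strong law of large numbers to each. Comparing $q_n$ with the corresponding distributions shows that, almost surely,
$$\limsup_n\frac{2\sigma^2}N\mathcal L(q_n)\le R(g^*)+V .$$
In particular $\mathrm{KL}(q_n\|q_0)=O(N)=o(n)$, so $\varepsilon\to0$.

We have $s^2=V+|s^2-V|-2(V-s^2)_+$. Lemma 4 and (S12) therefore give
$$
R_N(F_n)+\operatorname{avg}\operatorname{Var}\beta+\operatorname{avg}\mathbb E|s^2-V|+\frac{2\sigma^2}N\mathrm{KL}(q_n\|q_0)\le R(g^*)+o(1).
\tag{S13}
$$
This proves (a).

**Part (b).** Apply Theorem 2.1 with $D=O(N)$. In every entry with $\mathcal H\ne\mathcal C$, it gives $g_n\in\mathcal H$ with $\|F_n-g_n\|_\infty\to0$. By (a), $R_N(g_n)\le R(g^*)+o(1)$.

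On the finite-dimensional space $\mathcal H$, the coefficients of the quadratic function $R_N$ converge almost surely to those of $R$. The Hessian of $R$ is positive definite, because the input law has full support. Hence $g_n\to g^*$, which proves (b).

**Part (c).** In both cases $R_N(F_n)\to R(g^*)$ and $\operatorname{avg}(F_n-g^*)^2\to0$. When $\mathcal H\ne\mathcal C$, this follows from (b). Otherwise it follows from (a), since $y=g^*(x)$. Thus (S13) yields
$$
\mathrm{KL}(q_n\|q_0)=o(N),\qquad \operatorname{avg}\mathbb E\big[(\beta-g^*)^2+|s^2-V|\big]\to0 .
\tag{S14}
$$

To pass to test inputs, let $\ell(\theta,x)=\exp\big(-(f(x)-g^*(x))^2/2\big)\in[0,1]$. Its expectation given the hidden layers is $\Gamma(\beta-g^*,s^2)$, where
$$\Gamma(t,w)=(1+w)^{-1/2}\exp\Big(-\frac{t^2}{2(1+w)}\Big).$$
The function $\Gamma$ is Lipschitz on $\mathbb R\times[0,\infty)$, so (S14) gives $\operatorname{avg}\mathbb E_{q_n}\ell\to\Gamma(0,V)$.

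The PAC-Bayes theorem [19], combined with Pinsker's inequality, states that for $N\ge8$, with probability at least $1-1/N$, every $q$ satisfies
$$
\big|\operatorname{avg}\mathbb E_q\ell-\mathbb E_x\mathbb E_q\ell\big|^2\le\frac{\mathrm{KL}(q\|q_0)+\log(2N^{3/2})}{2N}.
$$
Therefore $\mathbb E_x\mathbb E_{q_n}\Gamma(\beta-g^*,s^2)\to\Gamma(0,V)$ in probability. By Lemma 4, we may replace $s^2$ here by $\max(s^2,V)$.

On $\{w\ge V\}$ we have $\Gamma\le\Gamma(0,V)$, with a positive gap outside any neighborhood of $(0,V)$. It follows that $(\beta(x)-g^*(x),s(x)^2)\to(0,V)$ in probability over the data, $x$ and the hidden layers. The law of $f(x)$ is a mixture of the laws $\mathcal N(\beta(x),s(x)^2)$, and $V>0$. Convexity of total variation now gives (c). ∎

## E Proofs of the lemmas

### E.1 Proof of Lemma 1

Write $\theta=m+(I+B)z$, with $z\sim q_0$ and $I+B\succ0$. By (F4) and (F1), $\theta-z=O(\sqrt D)$.

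Put $\Lambda(\theta)=1+\max_l\|W^l\|_{\rm op}/\sqrt n$. Then $|u^l|\le C\Lambda^l$. As in [13], for any two parameter vectors,
$$
|u^l(\theta)-u^l(\theta')|\le\frac C{\sqrt n}\Big(\|W^l-W'^l\|_F\,|u^{l-1}(\theta)|+\|W'^l\|_{\rm op}\,|u^{l-1}(\theta)-u^{l-1}(\theta')|\Big).
$$
By induction, the left side is at most $C(\Lambda(\theta)+\Lambda(\theta'))^l\,|\theta-\theta'|/\sqrt n$. By (F2) and $D\le n$, both $\Lambda(z)$ and $\Lambda(\theta)$ are $O(1)$. Hence
$$
u^l(\theta)-u^l(z)=O(\varepsilon),\qquad \|\nabla_zu^l(z)\|_{\rm op}=O(n^{-1/2}).
\tag{S15}
$$
It therefore suffices to prove the lemma for the network evaluated at $z$, with $n^{-1/2}$ in place of $\varepsilon$. In the rest of this proof $u^l=u^l(z)$, and $z^{<l}$ denotes the lower layers of $z$.

**(a)** By (F3), $|u^l|^2=\sigma_b^2+\sigma_w^2\Psi(0,|u^{l-1}|)+O(n^{-1/2})$. The claim follows by induction from (S3). Since $\Phi$ is Lipschitz, we also obtain
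$$
\mathbb E[u^l\mid z^{<l}]=\sigma_w\Phi(0,|u^{l-1}|)\,e+\sigma_be_0=\bar u^l+O(n^{-1/2}).
\tag{S16}
$$

**(b)** By (F1), (S15) and (S16), $\langle b,u^l-\bar u^l\rangle=O(|b|/\sqrt n)$ for every deterministic $b$. Apply this to the rows $A_k$ of $A$. For $p\ge2$, Minkowski's inequality in $L^{p/2}$ gives
$$
\|A(u^l-\bar u^l)\|_p^2\le\sum_k\|\langle A_k,u^l-\bar u^l\rangle\|_p^2\le C_p\|A\|_F^2/n .
$$

**(c)** Normalize so that $\|M\|_2=1$. After enlarging $z$ by independent coordinates if necessary, $M=\mathbb EM+Az$ with $\|A\|_F\le1$. Let $G=\langle M,u^l-\bar u^l\rangle$. By (b) and (S15),
$$\nabla G=A^\top(u^l-\bar u^l)+(\nabla u^l)^\top M=O(n^{-1/2}).$$
So $G=\mathbb EG+O(n^{-1/2})$ by (F1), and it remains to compute $\mathbb EG$.

Let $z_i$ be row $i$ of layer $l$, and let $M'=\mathbb E[M\mid z^{<l}]$. The $i$-th coordinate of $M-M'$ equals $\langle m_i,z_i\rangle$ plus a centered variable independent of $(z^{<l},z_i)$. Here the $m_i$ are deterministic and $\sum_i|m_i|^2\le1$.

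The independent variables contribute zero to $\mathbb EG$, and $M'$ contributes $O(n^{-1/2})$ by (S16). Integrating by parts in each $z_i$ gives
$$
\mathbb EG=\sigma_w\mathbb E\big[\dot\Phi(0,|u^{l-1}|)\,\langle b,u^{l-1}\rangle\big]+O(n^{-1/2}),\qquad b=n^{-1/2}\sum_im_i,\quad |b|\le1 .
$$
For $l=1$, the main term is affine in $x$, because $|u^0|^2=v_0$. For $l\ge2$, parts (a) and (b) and (S2) show that it is within $O(n^{-1/2})$ of the constant $\sigma_w\dot\Phi(0,\sqrt{v_{l-1}})\langle b,\bar u^{l-1}\rangle$. If $M$ is deterministic, then $b=0$. ∎

### E.2 Proof of Lemma 2

We use induction, starting from $\rho_0=0$. Write $u=u^{l-1}(x)$ and $v=v_{l-1}$. We have
$$
\beta_i=O(k_i),\qquad s_i-\sqrt v=O(k_i+\varepsilon),\qquad s_i^2-v=\rho_{l-1}+2\langle u,B_iu\rangle+O(k_i^2).
$$
Let $\bar M$ and $\bar B$ be the averages of the $M_i$ and the $B_i$. By (S4), $\|\bar M\|_2+\|\bar B\|_F\le C\varepsilon$. Averaging (S3) over the neurons gives
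$$
\mathbb E[\rho_l\mid\mathcal F_{l-1}]=\sigma_w^2\big(c'\langle\bar M,u\rangle+2c''\langle u,\bar Bu\rangle+c''\rho_{l-1}\big)+O(\varepsilon^2).
\tag{S17}
$$

For $l=1$, the vector $u$ is affine in $x$, so the main term is in $\mathcal P_2$. For MF the matrix $\bar B$ is diagonal, so the main term is in $\mathcal P_{\rm add}$.

For $l\ge2$, Lemma 1(c) shows that $\langle\bar M,u\rangle$ is within $O(\varepsilon^2)$ of a random affine function of $x$. With $\bar u=\bar u^{l-1}$, Lemma 1(b) gives
$$\langle u,\bar Bu\rangle-\langle\bar u,\bar B\bar u\rangle=\langle u+\bar u,\bar B(u-\bar u)\rangle=O(\varepsilon^2).$$
Take the expectation of (S17) given $\zeta$ and apply the induction hypothesis. Affine functions belong to $\mathcal P_{\rm add}$, so both claims follow. ∎

### E.3 Proof of Lemma 3

Drop the indices $i$ and $l-1$. By hypothesis, either $l-1\ge2$ or $M$ is deterministic. Lemma 1(c) therefore gives $\beta=\beta^\circ+O(k\varepsilon)$, where $\beta^\circ=O(k)$ does not depend on $x$.

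Let $r=|u+B\bar u|$. By Lemma 1(b), $s=r+O(k\varepsilon)$ and
$$
r^2-(s^\circ)^2=\rho+2\langle B\bar u,u-\bar u\rangle=\rho+O(k\varepsilon).
$$
Write $t=r^2-(s^\circ)^2$. Since $s^\circ\ge\sqrt\tau$,
$$
\Big|r-s^\circ-\frac t{2s^\circ}\Big|=\frac{(r-s^\circ)^2}{2s^\circ}\le C\min(|t|,t^2).
$$
Now (S5) follows from $\rho=O(\varepsilon)$ and the elementary inequality
$$
\min(|X+Y|,|X+Y|^2)\le4|X|^2+2|Y| .
$$

Combining (S5), (S1) and the same inequality gives
$$
G(\beta,s)=G(\beta^\circ,s^\circ)+\frac{\partial_sG(\beta^\circ,s^\circ)}{2s^\circ}\,\rho+O(k\varepsilon+\varepsilon^2).
$$
The function $\partial_sG/(2s)$ is Lipschitz on the half-plane $s\ge\sqrt\tau$. Moreover $\beta^\circ=O(k)$ and $|s^\circ-\sqrt v|\le|B\bar u|\le Ck$. The coefficient of $\rho$ is therefore $c_G+O(k)$, which proves (S6). ∎

### E.4 Proof of Lemma 4

The covariance of $a$ given the hidden layers is $(I+B)^2$, with $I+B\succ0$ and $\|B\|_F^2\le2D$. Let $B_-$ be the negative part of $B$, so that $0\preceq B_-\preceq I$. Write $u=u^L$, $\bar u=\bar u^L$ and $\tilde u=u-\bar u$. Then
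$$s(x)=|(I+B)u|\ge|(I-B_-)u| .$$
By Lemma 1,
$$B_-\tilde u=O(\varepsilon),\qquad |\tilde u|^2=|u|^2-|\bar u|^2-2\langle\bar u,\tilde u\rangle=\tau_L+O(\varepsilon).$$
The vector $b=(I-B_-)\bar u$ is deterministic and bounded, so $\langle b,\tilde u\rangle=O(\varepsilon)$. Hence
$$
s(x)^2\ge|b+\tilde u|^2-O(\varepsilon)\ge\tau_L-O(\varepsilon),
$$
which is the claim for LW and FC.

For MF, the matrix $B_-$ is diagonal. Dropping the bias coordinate gives $s(x)\ge|(I-B_-)(\mu_Le+\tilde u)|$. In addition, $|B_-e|\le\|B\|_F/\sqrt n\le C\varepsilon$. Therefore
$$
s(x)^2\ge|\mu_Le+\tilde u|^2-O(\varepsilon)\ge\tau_L+\mu_L^2-O(\varepsilon).\qquad∎
$$
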